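# The Exact Error Exponent of Private Gradient Methods for Outlier-Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Maunu, Yu and Lerman proposed private gradient methods that recover a subspace from corrupted data with exponentially small error, and they asked for lower bounds. We determine the best possible exponent, including its constant. Consider the haystack model with $n$ inliers on an $r$-dimensional subspace of $\mathbb R^D$, and a concentrated privacy budget $\rho$. Among all methods that read the data through Gaussian-noised sums, with any losses and any number of iterations, the optimal error is
$$\exp\Big(-(1+o(1))\frac{\rho n^2}{r^2(D-r)}\Big).$$
When the codimension is large, noisy geodesic gradient descent on the least absolute deviations loss attains this constant. The optimal exponent among all private algorithms is exactly $r$ times larger. The lower bound follows from an inequality showing that noisy sums cannot reveal much about a dataset without revealing much about its individual points.

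## 1 Introduction

*Outlier-robust PCA* asks for a low-dimensional subspace that contains the uncorrupted part of a dataset. When the inliers lie exactly on the subspace, sampling causes no error, and the accuracy of a private method is limited only by privacy.

Maunu, Yu and Lerman [19] studied noisy gradient descent on the Grassmannian for this problem. For $N$ points they give error bounds $O(2^{-N^\tau})$ with $\tau<2$, against $O(1/N)$ for a convex baseline. They leave open the optimality of these bounds and their dependence on the dimension. Since their two formulations have such different guarantees, one may wonder whether a third would do better still.

This work answers the question for all formulations at once. We bound the accuracy of every method built from noisy gradients, and we show that the bound is attained. The obstruction is geometric: any $r$ inliers of a random $r$-dimensional subspace are nearly independent. This costs gradient methods a factor $r$ in the exponent, and it costs general private algorithms nothing.

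### 1.1 Background

Let $1\le r<D$, and write $m=D-r$. Let $G(D,r)$ be the Grassmannian and $O(D,r)$ the set of $D\times r$ matrices with orthonormal columns. For a dataset $\mathcal X\subset S^{D-1}$ of $N$ points, the least absolute deviations energy is
$$F(V;\mathcal X)=\frac1N\sum_{x\in\mathcal X}\|Q_Vx\|,\qquad Q_V=I-VV^\top,\quad V\in O(D,r).\tag{GLAD}$$

We use the *haystack model* of [17], normalized to the sphere, as in the synthetic experiments of [19]. A subspace $L_\star$ is uniform on $G(D,r)$. Given $L_\star$, we independently draw $n\ge r$ inliers uniformly from $L_\star\cap S^{D-1}$ and $N-n$ outliers uniformly from $S^{D-1}$. Put $\alpha=n/N$. The *accuracy* of an estimate is
$$\operatorname{acc}(\hat L)=\log\frac1{\sin\theta_1(\hat L,L_\star)}\ \ge 0,$$
where $\theta_1$ is the largest principal angle. Our recovery guarantees hold for each fixed $L_\star$.

An algorithm is *$\rho$-zCDP* [4] if, for every $a>1$, the order-$a$ Rényi divergence between its outputs on neighboring datasets is at most $a\rho$. Neighbors differ by adding or removing one point. The numbers $N,n,r$ are public tuning parameters, and privacy must hold on every input, whether or not it matches them.

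### 1.2 Contributions

1. We prove an information inequality for adaptive Gaussian-noised sums. It bounds the expected accuracy of every such method by $\rho n^2/(r^2m)$ plus explicit lower-order terms. The bound holds in all dimensions and extends to minibatches.
2. We show that the nonconvex method of [19], with suitable step sizes, attains this bound up to a factor $1-o(1)$ when $m\to\infty$, $N\gg r^2D$ and $\log N\ll rm$.
3. For every fixed $r<D$ and every fixed inlier fraction, we attain the exact constant as $N\to\infty$ by adding a least squares refinement.
4. We show that the optimal accuracy among all $\rho$-zCDP algorithms is asymptotic to $\rho n^2/(rm)$.

### 1.3 Review of Directly Related Work

The closest work is [19], which builds on the analysis of geodesic gradient descent with shrinking steps in [18]. Asi, Chadha, Cheng and Duchi [2] obtain nearly exponential rates for private convex interpolation problems, with a lower bound under pure privacy. Optimal rates for private PCA with sampling noise, as in [5], concern errors that are polynomial in $N$. Menart and Nikolov [20] bound the running time of methods with private gradient oracles, whereas we allow unlimited time.

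Singhal and Steinke [23] recover a subspace exactly under $(\epsilon,\delta)$-privacy, using the GAP-MAX algorithm of [3]. A lower bound must therefore restrict either the algorithm or the privacy notion. Our Theorem 5 combines their idea with the information bound of Bun and Steinke [4], and serves as a benchmark.

Bun and Steinke show that a $\rho$-zCDP algorithm reveals at most $\rho n^2$ nats about $n$ arbitrary points and at most $\rho n$ nats about independent points. Theorem 1 interpolates between these bounds for noisy sums, and Theorem 5 shows that the interpolation fails for general algorithms. It is known from parity learning that sum queries can be weaker than general private algorithms [15]. Limited independence also underlies the query separations of Feldman and Ghazi [7]. Here we find the exact size of the gap in a problem that gradient descent solves well.

Several tools come from information theory. We use the I-MMSE formula [10], and our argument resembles the dependence-balance bounds for multiple-access channels with feedback [11, 16]. Our refinement is a version of the Schalkwijk–Kailath scheme [21], whose energy optimality for one sender is shown in [13]. We combine it with the individual privacy filter of Feldman and Zrnic [8].

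### 1.4 Notation

Logarithms are natural, $\mathsf I$ denotes mutual information, and $C$ denotes a universal constant that may vary. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The $G_k$ are independent arrays of standard normal entries. We write $\operatorname{acc}(V)$ for the accuracy of the span of $V$. The *total correlation* of a tuple is the Kullback–Leibler divergence of its law from the product of its marginals.

## 2 Private Gradient Algorithms

Section 2.1 defines the class covered by our lower bound. Sections 2.2 and 2.3 describe the two members of the class that we analyze.

### 2.1 Gaussian Gradient Methods

A *Gaussian gradient method with budget $\rho$* runs for any fixed finite number of rounds. In round $k$ it chooses a measurable map $\phi_k:S^{D-1}\to\mathbb R^{p_k}$, using earlier answers and a random seed. It then receives
$$Y_k=\sum_{x\in\mathcal X}\phi_k(x)+G_k.\tag{2.1}$$
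The only constraint is that, along every sequence of answers,
$$\sum_k\|\phi_k(x)\|^2\le2\rho\qquad\text{for all }x\in S^{D-1}.\tag{2.2}$$
The output is any function of the answers and the seed. Such a method is $\rho$-zCDP (see [8] or Appendix A.1).

For example, take $T$ averages of per-point gradients of norm at most one, each released with noise of variance $\sigma^2$. This has budget $T/(2N^2\sigma^2)$. Thus the class contains the nonconvex iteration of [19] and the gradient and mirror descent iterations given there for the convex REAPER program. It also allows clipping, momentum, noisy Hessians, lifted parametrizations and losses that change adaptively.

In the *minibatch* version, the sum in (2.1) is replaced by $\frac NB\sum_{x\in\mathcal B_k}\phi_k(x)$, where $\mathcal B_k$ consists of $B$ fresh uniform draws from $\mathcal X$ with replacement. We keep (2.2) as the definition of the budget. This grants the full nominal amplification by subsampling, and we make no privacy claim for this version. The value $B=\infty$ refers to (2.1).

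### 2.2 Noisy Geodesic Gradient Descent

The Riemannian gradient of (GLAD) is $\nabla F(V)=\frac1N\sum_xg(V,x)$, where
$$g(V,x)=-\frac{Q_Vxx^\top V}{\|Q_Vx\|}$$
and $g(V,x)=0$ if $Q_Vx=0$. Note that $\|g\|_F\le1$. We study the iteration
$$V_{k+1}=\mathcal P\big(V_k-\eta_k(\nabla F(V_k)+\sigma Q_{V_k}G_k)\big),\qquad \mathcal P(A)=A(A^\top A)^{-1/2}.\tag{NGGD}$$
This is the iteration of [19], except that the noise is projected onto the tangent space.

We initialize by *Gaussian PCA* [6] with budget $\rho_0$. That is, we query $\phi(x)=\sqrt{2\rho_0}\,xx^\top$ and take the top $r$ eigenvectors of the symmetrized answer.

### 2.3 Filtered Least Squares

Fix $0<\tau\le1/100$. First spend budget $\tau\rho/2$ on Gaussian PCA and $\tau\rho/2$ on NGGD, tuned as in Theorem 3 below with $\kappa=1/100$ and $\beta=1/N$. Call the result $\bar V$, and let $\bar U$ be an orthonormal basis of its orthogonal complement. Give each point the coordinates $u=\bar V^\top x$ and $y=\bar U^\top x$.

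Set $A_0=0\in\mathbb R^{m\times r}$ and
$$T=\Big\lfloor\frac{2(1-\tau)\rho n^2}{(1+6\tau)\,\tau r^2m}\Big\rfloor,\qquad \psi_k(x)=\frac rn\,e^{k\tau/2}(y-A_ku)u^\top .$$
For $k=0,\dots,T-1$, query
$$\phi_k(x)=\begin{cases}\psi_k(x)&\text{if }\|y\|\le N^{-3}\text{ and }\sum_{j\le k}\|\psi_j(x)\|_F^2\le2(1-\tau)\rho,\\0&\text{otherwise,}\end{cases}$$
and update
$$A_{k+1}=A_k+\tau e^{-k\tau/2}Y_k.\tag{FLS}$$
The output is the span of $\bar V+\bar UA_T$. The first condition in $\phi_k$ removes outliers. The second is the filter, which ensures that the total budget is $\rho$.

## 3 Theory

Sections 3.1 and 3.2 give the information inequality and the lower bound on the error. Sections 3.3 and 3.4 give the matching guarantees. Proofs are in the Appendix.

### 3.1 An Information Inequality

Define
$$\Lambda=\rho\Big(\frac n{\sqrt r}+\frac N{\sqrt B}\Big)^2,$$
so that $\Lambda=\rho n^2/r$ for full batches. The first theorem does not assume the haystack model.

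**Theorem 1.** *Let $x_1,\dots,x_n$ have any joint law and be independent of the other $N-n$ points. Run a Gaussian gradient method with budget $\rho$. Let $\mathcal H$ consist of the other points, the seed and all answers.*

*(a) If $B=\infty$, then*
$$\mathsf I(x_1,\dots,x_n;\mathcal H)\le\sqrt\rho\,\sum_{i=1}^n\sqrt{\mathsf I(x_i;\mathcal H)}.$$

*(b) For any $B$, if every $r$ of the points $x_i$ have total correlation at most $K$, then*
$$\mathsf I(x_1,\dots,x_n;\mathcal H)\le\Lambda+K.$$

To see where the factor $r$ comes from, suppose that the points are $r$-wise independent and the total information is $J$. An average point then accounts for at most $J/r$. Part (a) gives $J\le n\sqrt{\rho J/r}$, so $J\le\rho n^2/r$.

### 3.2 A Lower Bound for All Gaussian Gradient Methods

In the haystack model, $r$ inliers have total correlation $O(rm)$. Each unit of accuracy requires $rm=\dim G(D,r)$ nats. These facts lead to our main bound.

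**Theorem 2.** *In the haystack model, every Gaussian gradient method with budget $\rho$ satisfies*
$$\mathbb E\operatorname{acc}(\hat L)\le\frac{\Lambda+\log(1+\Lambda)}{rm}+5.$$

By Jensen's inequality, $\mathbb E\sin\theta_1$ is at least the exponential of minus the right side. If $B\gg r/\alpha^2$, then $\Lambda\sim\rho n^2/r$, so such minibatches cannot improve the exponent at equal budget. The smaller minibatch variance stated in [19, Theorem 6], when added to an averaged gradient, corresponds to a budget larger by $(N/B)^2$, up to constant and logarithmic factors.

### 3.3 Noisy GGD

**Theorem 3.** *Let $0<\kappa\le1/100$ and $0<\beta<1/2$. Set*
$$T=\Big\lceil\frac{2\rho n^2}{\kappa rm}\Big\rceil,\qquad \bar m=\max\Big\{\frac m{1-15\kappa},\ \frac6{\kappa^2}\Big(\log\frac1\kappa+\frac{\log(T/\beta)}r\Big)\Big\},\qquad h=\frac{2\rho n^2}{r^2\bar mT}.$$
*Run NGGD for $T$ steps with*
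$$\sigma^2=\frac T{2\rho N^2},\qquad\eta_k=\frac{h\sqrt{\kappa r}}\alpha\,e^{-kh/2},$$
*so that its budget is $\rho$. The start $V_0$ may depend on the data but not on the NGGD noise. If $N\ge Cr(rD+\log(1/\beta))/(\alpha\kappa)^2$, then with probability at least $1-2\beta$,*
$$\|\sin\Theta(V_0,L_\star)\|_F^2\le\frac\kappa4\quad\Longrightarrow\quad\operatorname{acc}(V_T)\ge\frac{\rho n^2}{r^2\bar m}.$$

Here $\Theta$ is the diagonal matrix of principal angles. Gaussian PCA supplies the required start.

**Corollary 1.** *Fix $\rho$ and keep $\alpha$ bounded below. Suppose that $m\to\infty$, $N/(r^2D)\to\infty$ and $\log N=o(rm)$. Then Gaussian PCA followed by NGGD, suitably tuned with total budget $\rho$, has*
$$\operatorname{acc}\ge(1-o(1))\frac{\rho n^2}{r^2m}$$
*with probability tending to one.*

In this regime, Theorem 2 shows that no change of loss, relaxation or optimizer improves even the leading constant.

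### 3.4 The Exact Exponent

In fixed dimension, Theorem 3 loses a factor $\log N$. The refinement removes this loss and recovers the constant.

**Theorem 4.** *Fix $r,D,\rho,\tau$, and let $N\to\infty$ with $\alpha$ bounded below. With probability tending to one, filtered least squares has*
$$\operatorname{acc}\ge\frac{1-\tau}{1+6\tau}\cdot\frac{\rho n^2}{r^2m}-\log N-1.$$

Let $\mathcal E_{\rm grad}$ be the supremum of $\mathbb E\operatorname{acc}$ over full-batch Gaussian gradient methods with budget $\rho$. Accuracy is nonnegative and $\tau$ can be arbitrarily small, so Theorems 2 and 4 give the following.

**Corollary 2.** *For fixed $r,D,\rho$, as $N\to\infty$ with $\alpha$ bounded below,*
$$\mathcal E_{\rm grad}\sim\frac{\rho n^2}{r^2(D-r)}.$$

## 4 Application: Comparing Gradient Methods with General Private Algorithms

The next theorem shows that privacy alone does not force the bound of Theorem 2.

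**Theorem 5.** *In the haystack model, every $\rho$-zCDP algorithm satisfies*
$$\mathbb E\operatorname{acc}\le\frac{\rho n^2+\log(1+\rho n^2)+2}{rm}.$$
*For each $\beta\in(0,1)$, some $\rho$-zCDP algorithm has, with probability at least $1-\beta$,*
$$\operatorname{acc}\ge\frac{\big(\sqrt\rho\,(n-r)-2\sqrt{\log(2/\beta)}\big)_+^2}{rm}-C.$$

Let $\mathcal E_{\rm all}$ be the supremum of $\mathbb E\operatorname{acc}$ over all $\rho$-zCDP algorithms. In the regime of either corollary,
$$\mathcal E_{\rm all}\sim\frac{\rho n^2}{r(D-r)},\qquad\frac{\mathcal E_{\rm all}}{\mathcal E_{\rm grad}}\sim r.$$
Gaussian gradient methods are therefore asymptotically optimal exactly when $r=1$. In general they need $r$ times the budget, or $\sqrt r$ times as many points, to reach the same accuracy.

## 5 Conclusion

We found the exact error exponent of private gradient methods in the haystack model. Noisy descent on the least absolute deviations loss attains it in high codimension. A further factor $r$ is available, but only to algorithms that use the data through something other than Gaussian-noised sums.

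There are several limitations. The algorithm of Theorem 5 is inefficient, and we do not know whether its exponent is attainable in polynomial time. Our matching guarantees use uniform outliers, noiseless inliers and exact arithmetic. We do not claim that Theorem 2 is sharp for batches of size $O(r/\alpha^2)$, or that NGGD alone is optimal in fixed dimension. The lower-order constants are not optimized, and we report no experiments.

# Supplementary Material

## A Privacy and Lower Bounds

### A.1 Privacy of Gaussian Gradient Methods

Fix the seed. The likelihood ratio of the answers on a neighbor of $\mathcal X$, relative to those on $\mathcal X$, is $\exp(S-v/2)$. Here $x$ is the added or removed point, $S=\pm\sum_k\langle\phi_k(x),G_k\rangle$, and $v=\sum_k\|\phi_k(x)\|^2\le2\rho$. Conditioning round by round gives $\mathbb Ee^{aS-a^2v/2}=1$. Hence, for $a>1$,
$$\mathbb Ee^{a(S-v/2)}=\mathbb E\big[e^{aS-a^2v/2}\,e^{a(a-1)v/2}\big]\le e^{a(a-1)\rho}.$$
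This is $\rho$-zCDP.

### A.2 Proof of Theorem 1

We use the I-MMSE formula [10] conditionally. If $M$ is a bounded random vector and $G$ is standard Gaussian and independent of $(M,S)$, then
$$\mathsf I(M;M+G\mid S)=\frac12\int_0^1\mathbb E\big\|M-\mathbb E[M\mid S,\sqrt tM+G]\big\|^2dt.\tag{A.1}$$

Let $\mathcal H_{k-1}$ consist of the other $N-n$ points, the seed and the answers before round $k$. Write $Y_k=M_k+G_k$ with
$$M_k=\sum_{x\in\mathcal X}\phi_k(x)+\Xi_k,$$
where $\Xi_k$ is the minibatch error, which is zero if $B=\infty$. By (2.2), $M_k$ is bounded. Put
$$J=\sum_k\mathsf I(M_k;Y_k\mid\mathcal H_{k-1})<\infty,\qquad J_i=\mathsf I(x_i;\mathcal H).$$
Given $(\mathcal H_{k-1},M_k)$, the answer $Y_k$ is independent of the data. The chain rule therefore gives $\mathsf I(x_1,\dots,x_n;\mathcal H)\le J$ and
$$J_i=\sum_k\Big(\mathsf I(M_k;Y_k\mid\mathcal H_{k-1})-\mathsf I(M_k;Y_k\mid\mathcal H_{k-1},x_i)\Big).\tag{A.2}$$

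**Information as a squared norm.** For families of random vectors indexed by $(k,t)$, define
$$[a,b]=\frac12\sum_k\int_0^1\mathbb E\langle a_{k,t},b_{k,t}\rangle\,dt.$$
Let $\mathcal F_{k,t}$ be generated by $\mathcal H_{k-1}$ and $\sqrt tM_k+G_k$. Set
$$e_{k,t}=M_k-\mathbb E[M_k\mid\mathcal F_{k,t}],\qquad e^i_{k,t}=\mathbb E[e_{k,t}\mid\mathcal F_{k,t},x_i].$$
By (A.1), $[e,e]=J$. The residual of $M_k$ given $(\mathcal F_{k,t},x_i)$ is $e_{k,t}-e^i_{k,t}$, which is orthogonal to $e^i_{k,t}$. Thus (A.1) and (A.2) give $[e^i,e^i]=J_i$.

By (2.2), $[\phi(x_i),\phi(x_i)]\le\rho$. Given the data and the past, $\Xi_k$ has second moment at most $\frac NB\sum_x\|\phi_k(x)\|^2$. Hence $[\Xi,\Xi]\le\rho N^2/B$.

**Splitting the sum.** The residual $e_{k,t}$ is orthogonal to every $\mathcal F_{k,t}$-measurable vector. These include $\mathbb E[M_k\mid\mathcal F_{k,t}]$ and the contributions of the other $N-n$ points. Moreover, $\phi_k(x_i)$ is measurable with respect to $(\mathcal F_{k,t},x_i)$. Therefore
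$$J=[e,M]=\sum_{i=1}^n[e^i,\phi(x_i)]+[e,\Xi]\le\sqrt\rho\sum_{i=1}^n\sqrt{J_i}+N\sqrt{\rho J/B},\tag{A.3}$$
by Cauchy–Schwarz. This proves (a).

**Using near independence.** Let $S$ be a set of $r$ indices, and let $Q$ be the product of the marginal laws of $x_S$. Divergence from a product measure is at least the sum of the marginal divergences, so
$$\sum_{i\in S}J_i\le\mathbb E\,\mathrm{KL}(P_{x_S\mid\mathcal H}\,\|\,Q)=\mathsf I(x_S;\mathcal H)+\mathrm{KL}(P_{x_S}\|Q)\le J+K.$$
Averaging over $S$ gives $\frac1n\sum_iJ_i\le(J+K)/r$. Then (A.3) and Cauchy–Schwarz give $J^2\le\Lambda(J+K)$. If $J>\Lambda+K$, we would have $J^2>J\Lambda+JK\ge\Lambda(J+K)$, a contradiction. This proves (b). ∎

### A.3 Proof of Theorem 2

**Lemma 1.** *Any $r$ inliers in the haystack model have total correlation at most $\frac32rm$.*

*Proof.* Let $P$ be their joint law. The product $Q$ of their marginals is uniform on $(S^{D-1})^r$. Let $\operatorname{vol}$ denote the $r$-volume of the parallelepiped spanned by $r$ vectors. The linear Blaschke–Petkantschin formula [22, Theorem 7.2.1] states that, for measurable $f\ge0$,
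$$\int_{(\mathbb R^D)^r}f=b_{D,r}\int_{G(D,r)}\Big(\int_{L^r}f\operatorname{vol}^m\Big)dL,$$
where the Euclidean integrals use Lebesgue measure and $b_{D,r}$ is a constant.

Integrating out the lengths of the vectors gives $dQ=c\operatorname{vol}^m dP$ for a constant $c$. Since $0<\operatorname{vol}\le1$ almost surely under $P$, we have $c\ge1$. Thus
$$\mathrm{KL}(P\|Q)\le m\,\mathbb E_P\log(1/\operatorname{vol}).$$

Under $P$, the volume is distributed as the absolute determinant of an $r\times r$ Gaussian matrix divided by the product of its column norms. The squared determinant is distributed as a product of independent variables $\chi_1^2,\dots,\chi_r^2$. Using $\log j-2/j\le\mathbb E\log\chi_j^2\le\log j$, we get
$$2\,\mathbb E_P\log(1/\operatorname{vol})\le\sum_{j=1}^r\Big(\log\frac rj+\frac2j\Big)\le3r.\qquad∎$$

**Lemma 2.** *If $\mathsf I(L_\star;\hat L)\le J<\infty$, then $rm\,\mathbb E\operatorname{acc}(\hat L)\le J+\log(1+J)+2$.*

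*Proof.* Let $p=\min(r,m)$ and $q=\max(r,m)$. The squared sines of the $p$ nontrivial principal angles between a uniform subspace and a fixed one have density on $(0,1)^p$ proportional to
$$\prod_jz_j^{(q-p-1)/2}(1-z_j)^{-1/2}\prod_{i<j}|z_i-z_j|.$$
See [1, 14], passing to orthogonal complements if $r>m$. Substitute $z=t^2w$ in the integral over $(0,t^2)^p$, and use $(1-t^2w_j)^{-1/2}\le(1-w_j)^{-1/2}$. This gives $\mathbb P(\sin\theta_1\le t)\le t^{pq}=t^{rm}$ for $0<t\le1$.

Put $S=rm\operatorname{acc}(\hat L)$ and $a=\mathbb ES$. Under the product of the laws of $L_\star$ and $\hat L$, the variable $S$ is thus dominated by a unit exponential. The Donsker–Varadhan inequality gives
$$\lambda a\le J+\log\frac1{1-\lambda},\qquad0<\lambda<1.$$
Taking $\lambda=1/2$ shows that $a\le2(J+1)$. If $a\le1$, there is nothing more to prove. Otherwise, $\lambda=1-1/a$ gives $a\le J+1+\log a\le J+2+\log(1+J)$. ∎

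By data processing, Theorem 1(b) and Lemma 1, we have $\mathsf I(L_\star;\hat L)\le\Lambda+\frac32rm$. Theorem 2 follows from Lemma 2 and the inequality $\log(1+\Lambda+\frac32rm)\le\log(1+\Lambda)+\frac32rm$. ∎

## B Recovery Guarantees

In Sections B.1–B.4, fix $L_\star$, with orthonormal bases $V_\star$ of $L_\star$ and $U$ of $L_\star^\perp$. The singular values of $U^\top V$ are the sines of the principal angles between $V$ and $L_\star$.

### B.1 The Gradient of the Energy

For $W\in\mathbb R^{m\times r}$ and a unit vector $v\in\mathbb R^r$, define
$$q_v(W)=\frac{\|W\|_F^2+2\|Wv\|^2}{r+2},\qquad\nu(W)^2=\max_vq_v(W).$$
Then $q_v(W)=\operatorname{Tr}(WA_vW^\top)$, where $A_v=(I+2vv^\top)/(r+2)$ has trace one and norm at most $3/r$. Also,
$$\frac{\|W\|_2^2}r\le\nu(W)^2\le\frac{3\|W\|_F^2}r.\tag{B.1}$$

Let $\Gamma(V)=\mathbb E\,g(V,V_\star u)$, with $u$ uniform on $S^{r-1}$. Since $g(VR,x)=g(V,x)R$ for orthogonal $R$, we may always rotate $V$ so that $U^\top V$ has orthogonal columns.

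**Lemma 3.** *Suppose that $W=U^\top V$ has orthogonal columns $W_l$ with norms $s_l$. Then column $l$ of $U^\top\Gamma(V)$ equals $\mu_lW_l$ for a scalar $\mu_l$. If $s_l>0$, then*
$$\mu_l\ge\frac{1-s_l^2}{r\,\nu(W)},\qquad\mu_ls_l\le\frac1{\sqrt r}.$$

*Proof.* Put $c_l=(1-s_l^2)^{1/2}$. Since $V^\top V_\star V_\star^\top V=I-W^\top W$, we can choose $V_\star$ so that $V^\top V_\star=\operatorname{diag}(c_l)$. For $x=V_\star u$, we have
$$\|Q_Vx\|^2=\sum_js_j^2u_j^2=:\omega,\qquad U^\top Q_Vx=-WV^\top x.$$
So column $l$ of $U^\top g(V,x)$ is $\sum_jW_jc_jc_lu_ju_l/\sqrt\omega$. Each term is bounded, and the terms with $j\ne l$ have mean zero by sign symmetry. If $s_l=0$, the mean column vanishes. Otherwise,
$$\mu_l=c_l^2\,\mathbb E[u_l^2/\sqrt\omega].$$

Since $\sqrt\omega\ge s_l|u_l|$, we get $\mu_ls_l\le\mathbb E|u_l|\le r^{-1/2}$. Under the probability measure with density $ru_l^2$, the mean of $\omega$ is
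$$\frac{\|W\|_F^2+2s_l^2}{r+2}\le\nu(W)^2.$$
Jensen's inequality for $\omega^{-1/2}$ under this measure gives the lower bound. ∎

**Lemma 4.** *With probability at least $1-\beta$,*
$$\sup_{V\in O(D,r)}\|\nabla F(V)-\alpha\Gamma(V)\|_F\le C\sqrt{\frac{rD+\log(1/\beta)}N}.$$

*Proof.* The reflection $x\mapsto(2VV^\top-I)x$ preserves the outlier law and changes the sign of $g(V,x)$. Hence $\mathbb E\nabla F(V)=\alpha\Gamma(V)$.

Consider the functions $f_{V,A}(x)=\langle A,g(V,x)\rangle$ with $\|A\|_F\le1$. They are bounded by one and have $2rD$ real parameters. Whether $t<f_{V,A}(x)$ is determined by the signs of four polynomials of bounded degree:
$$t,\qquad p_1=x^\top Q_Vx,\qquad p_2=\langle A,Q_Vxx^\top V\rangle,\qquad p_2^2-t^2p_1.$$
A class with $k$ parameters defined by boundedly many such sign conditions has VC dimension $O(k)$ [9]. So our class has VC-subgraph dimension $O(rD)$.

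For a class of this dimension bounded by one, the expected supremum of a centered sum of $\ell$ i.i.d. terms is at most $C\sqrt{rD\ell}$ [25, Theorems 2.6.7 and 2.14.1]. Apply this separately to inliers and outliers. Changing one point moves the supremum in the lemma by at most $2/N$, so the bounded differences inequality finishes the proof. ∎

### B.2 Proof of Theorem 3

By Lemma 4, with probability at least $1-\beta$,
$$\sup_V\|\nabla F(V)-\alpha\Gamma(V)\|_F\le\frac{\kappa\alpha}{\sqrt{3r}}.\tag{B.2}$$
Condition on such data and on a start with $\|U^\top V_0\|_F^2\le\kappa/4$. The choice of $T$ ensures $h\le\kappa/r$. Put
$$R_k=\sqrt{\kappa/r}\,e^{-kh/2},\qquad Z_k=U^\top V_k/R_k,$$
so that $\eta_k=hrR_k/\alpha$. We show that $\nu(Z_k)\le1$ for all $k\le T$, except with probability $\beta$.

**The potential.** Let $\lambda=\kappa r\bar m/6$, and define
$$\Phi(Z)=\int_{S^{r-1}}e^{\lambda q_v(Z)}\,dv,\qquad\Phi_\star=e^{(1-2\kappa)\lambda},$$
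where $dv$ is the uniform probability measure. The function $\Phi$ depends only on the singular values of $Z$ and increases in each. By (B.1), $\nu(Z_0)^2\le3/4$, so $\Phi(Z_0)\le\Phi_\star$.

Let $\tilde V$ be the argument of $\mathcal P$ at step $k$. The increment $\tilde V-V_k$ has columns orthogonal to the span of $V_k$, so $\tilde V^\top\tilde V\succeq I$. The projection therefore cannot increase the singular values of $U^\top\tilde V$. Since $(\eta_k\sigma/R_k)^2=h/\bar m$, we obtain
$$\Phi(Z_{k+1})\le\Phi\Big(e^{h/2}\big(\bar Z+E-\sqrt{h/\bar m}\;U^\top Q_{V_k}G_k\big)\Big),\tag{B.3}$$
where
$$\bar Z=Z_k-hr\,U^\top\Gamma(V_k),\qquad E=-\frac{hr}\alpha U^\top\big(\nabla F(V_k)-\alpha\Gamma(V_k)\big).$$

**The drift.** Suppose that $\nu(Z_k)\le1$, and work in the basis of Lemma 3. By (B.1), $s_l^2\le rR_k^2\le\kappa$. Thus $rR_k\mu_l\ge1-\kappa$ for each nonzero column. Column $l$ of $\bar Z$ is column $l$ of $Z_k$ multiplied by $1-hrR_k\mu_l$.

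If this factor is nonnegative, it is at most $e^{-(1-\kappa)h}$. If it is negative, the new column has squared norm at most $(hr\mu_ls_l)^2\le h^2r\le\kappa h$. The columns remain orthogonal, so
$$\bar Z^\top\bar Z\preceq e^{-2(1-\kappa)h}Z_k^\top Z_k+\kappa hI.$$
This inequality does not depend on the basis. By (B.1) and (B.2), $q_v(E)\le\kappa^2h^2$. Therefore
$$q_v(\bar Z+E)\le(1+\kappa h)\Big(q_v(\bar Z)+\frac{q_v(E)}{\kappa h}\Big)\le e^{-(2-3\kappa)h}q_v(Z_k)+3\kappa h.\tag{B.4}$$

**The noise.** Given the past, the columns of $U^\top Q_{V_k}G_k$ are independent centered Gaussians with covariance at most $I_m$. Adding an independent Gaussian turns this matrix into a standard $m\times r$ Gaussian $G$. Since $\Phi$ is convex, this can only increase the expectation of the right side of (B.3).

For a standard normal $\xi$ and $0\le2as^2\le b<1$,
$$\mathbb Ee^{a(z+s\xi)^2}=\frac{\exp\big(az^2/(1-2as^2)\big)}{\sqrt{1-2as^2}}\le\exp\Big(\frac{a(z^2+s^2)}{1-b}\Big).$$
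Apply this entry by entry after diagonalizing $A_v$, with $s^2=h/\bar m$. Every coefficient satisfies $a\le3\lambda e^h/r$, so we may take $b=\kappa he^h$. Then $(1-b)^{-1}\le e^{2\kappa h}$. Using (B.4) and $ms^2\le(1-15\kappa)h$, we find
$$\log\mathbb E\exp\big(\lambda e^hq_v(\bar Z+E+sG)\big)\le\lambda\gamma\,q_v(Z_k)+\lambda e^{(1+2\kappa)h}(1-12\kappa)h,$$
where $\gamma=e^{-(1-5\kappa)h}$. Since $1-\gamma\ge(1-5\kappa)he^{-h}$ and $h\le\kappa$,
$$\frac{e^{(1+2\kappa)h}(1-12\kappa)h}{1-\gamma}\le e^{3\kappa}(1-7\kappa)\le1-2\kappa.$$
Now integrate over $v$ and use the concavity of $t\mapsto t^\gamma$. Whenever $\nu(Z_k)\le1$,
$$\mathbb E[\Phi(Z_{k+1})\mid V_0,\dots,V_k]\le\Phi(Z_k)^\gamma\,\Phi_\star^{1-\gamma}.\tag{B.5}$$

**Bounding the first exit.** Let $\Omega_k$ be the event that $\nu(Z_j)\le1$ for all $j<k$, and put $a_k=\mathbb E[\Phi(Z_k)\mathbf 1_{\Omega_k}]$. By (B.5) and Jensen's inequality, $a_{k+1}\le a_k^\gamma\Phi_\star^{1-\gamma}$. Hence $a_k\le\Phi_\star$ for all $k$.

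Suppose that $\nu(Z)>1$. Every unit $v$ within distance $\sqrt\kappa$ of a top right singular vector of $Z$ has $q_v(Z)\ge1-\kappa$. The sphere is covered by $(3/\sqrt\kappa)^r\le\kappa^{-r}$ caps of this radius, so such a cap has measure at least $\kappa^r$. Thus $\Phi(Z)\ge\kappa^re^{(1-\kappa)\lambda}$. By Markov's inequality and the definition of $\bar m$,
$$\mathbb P\big(\Omega_k\cap\{\nu(Z_k)>1\}\big)\le\kappa^{-r}e^{-\kappa\lambda}\le\beta/T.$$
Sum over $k=1,\dots,T$. Outside an event of probability $\beta$, we have $\nu(Z_T)\le1$, and (B.1) gives
$$\|U^\top V_T\|_2\le\sqrt r\,R_T\le e^{-hT/2}=\exp\Big(-\frac{\rho n^2}{r^2\bar m}\Big).\qquad∎$$

### B.3 Proof of Corollary 1

Divide the symmetrized PCA answer by $N\sqrt{2\rho_0}$ to obtain $\hat\Sigma$. Its mean is
$$\Sigma=\frac\alpha rV_\star V_\star^\top+\frac{1-\alpha}DI,$$
which has eigengap $\alpha/r$. By [26, Theorem 2], $\|\sin\Theta\|_F$ is at most $2\|\hat\Sigma-\Sigma\|_F$ divided by this gap. Hence
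$$\mathbb E\|U^\top V_0\|_F^2\le\frac{4r^2}{\alpha^2}\Big(\frac1N+\frac{D^2}{2\rho_0N^2}\Big).\tag{B.6}$$

Fix $\kappa$ and take $\rho_0=\kappa\rho$. The right side of (B.6) tends to zero. Apply Theorem 3 with budget $(1-\kappa)\rho$ and $\beta=1/m$. Its sample size condition eventually holds. Since $\log(T/\beta)=O(\log N)=o(rm)$, eventually $\bar m=m/(1-15\kappa)$.

The accuracy is then at least $(1-\kappa)(1-15\kappa)\rho n^2/(r^2m)$ with probability tending to one. Finally, let $\kappa$ tend to zero sufficiently slowly. ∎

### B.4 Proof of Theorem 4

Implicit constants in this proof may depend on $D,\rho,\tau$ and the lower bound on $\alpha$.

**The first stage.** By (B.6) and Theorem 3, where now $\bar m=O(\log N)$, we have $\operatorname{acc}(\bar V)=\Omega(N^2/\log N)$ with probability tending to one. In particular,
$$\|\bar V\bar V^\top-V_\star V_\star^\top\|_2\le N^{-3}.$$
On this event, every inlier satisfies $\|y\|\le N^{-3}$ and $y=A_\star u$, for a single matrix $A_\star$ with $\|A_\star\|_2\le2N^{-3}$.

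An outlier with $\|y\|\le N^{-3}$ would lie within $2N^{-3}$ of $L_\star$. The probability that any outlier lies this close is $O(N^{-2})$. By the law of large numbers, $\frac rn\sum_{\rm inliers}xx^\top\to V_\star V_\star^\top$. Hence $\bar\Sigma=\frac rn\sum_{\rm inliers}uu^\top$ satisfies $\|\bar\Sigma-I\|_2\le\tau$ with probability tending to one.

Condition on the data and the first stage, and assume that all these favorable events hold.

**The iteration without the filter.** Run (FLS) with the same noise, but omit the budget condition in $\phi_k$. Put $Z_k=e^{k\tau/2}(A_\star-A_k)$. Exactly the inliers contribute, so $Y_k=Z_k\bar\Sigma+G_k$ and
$$Z_{k+1}=Z_kS-\tau e^{\tau/2}G_k,\qquad S=e^{\tau/2}(I-\tau\bar\Sigma),\qquad\|S\|_2^2\le e^{-\tau(1-2\tau)}.$$
The $Z_k$ are jointly Gaussian, and $\|\mathbb EZ_k\|_2\le2N^{-3}$. Each row has covariance at most
$$\frac{\tau^2e^\tau}{1-e^{-\tau(1-2\tau)}}\,I\preceq\frac{\tau e^{2\tau}}{1-2\tau}\,I\preceq(1+5\tau)\tau I.$$
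Consequently, $\mathbb EZ_k^\top Z_k\preceq\big((1+5\tau)\tau m+4N^{-6}\big)I$.

The covariance between an entry of $Z_j$ and an entry of $Z_k$ is $O(\|S\|_2^{|j-k|})$. By the Gaussian product-moment formula [12], the same holds for entries of $Z_j^\top Z_j$ and $Z_k^\top Z_k$. Indeed, every term in their covariance contains a cross-covariance, and all other factors are bounded.

Each entry of $T^{-1}\sum_{k<T}Z_k^\top Z_k$ therefore has variance $O(1/T)$. By Chebyshev's and Markov's inequalities, with probability tending to one,
$$\sum_{k<T}Z_k^\top Z_k\preceq(1+6\tau)\,\tau mT\,I,\qquad\|Z_T\|_2\le N.\tag{B.7}$$

**The filter removes no inlier.** On (B.7), every inlier satisfies
$$\sum_{k<T}\|\psi_k(x)\|_F^2\le\frac{r^2}{n^2}\sum_{k<T}\|Z_ku\|^2\le\frac{r^2}{n^2}(1+6\tau)\,\tau mT\le2(1-\tau)\rho.$$
By induction on $k$, the filtered and unfiltered iterations coincide.

A unit vector $(u,A_\star u)\in L_\star$ is within $\|A_T-A_\star\|_2$ of the output subspace. Hence
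$$\sin\theta_1\le\|A_T-A_\star\|_2\le Ne^{-\tau T/2}.$$
Substituting the value of $T$ proves the theorem. ∎

### B.5 Proof of Theorem 5

**The bound for all algorithms.** By group privacy [4], a $\rho$-zCDP algorithm $\mathcal A$ has $\mathrm{KL}(\mathcal A(\mathcal X)\|\mathcal A(\mathcal X'))\le\rho n^2$ when the datasets are $n$ neighboring steps apart. Take $\mathcal X'$ to consist of the outliers alone.

Mutual information is at most the average divergence to any fixed law. Applying this conditionally on the outliers, which are independent of $L_\star$, gives $\mathsf I(L_\star;\hat L)\le\rho n^2$. Now use Lemma 2.

**The algorithm.** Let $c_L(\mathcal X)$ count the points of $\mathcal X$ in $L\in G(D,r)$. Following [3, 23], consider the gap
$$\Delta_L(\mathcal X)=\Big(c_L(\mathcal X)-\max_{L'\ne L}c_{L'}(\mathcal X)\Big)_+.$$
At most one subspace has a positive gap. Adding a point changes each difference $c_L-c_{L'}$ by at most one. It therefore changes each gap by at most one, and neighboring datasets cannot have positive gaps at different subspaces.

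Put $b=2\sqrt{\log(2/\beta)}$ and $a=(\sqrt\rho\,(n-r)-b)_+$. By [24], there is a universal $C_0\ge1$ such that, for $0<t<1$, the Grassmannian has a $t$-net in the metric $\sin\theta_1$ with at most $(C_0/t)^{rm}$ elements. Take $t=C_0e^{-a^2/(rm)}$. If $t\ge1$, the claim is trivial. Otherwise $a>0$, and the net has at most $e^{a^2}$ elements.

Fix a measurable nearest-point map $\pi$ onto the net, and let $\mathbf e_j$ be the standard basis vectors indexed by the net. Release
$$\sqrt{2\rho}\sum_L\Delta_L(\mathcal X)\,\mathbf e_{\pi(L)}+G,$$
and output the net element with the largest coordinate. The sum over $L$ has Euclidean sensitivity one, so the release is $\rho$-zCDP.

Almost surely, any $r$ inliers span $L_\star$, and any $r+1$ points that include an outlier are linearly independent. Every $L\ne L_\star$ thus contains at most $r$ points, and $\Delta_{L_\star}\ge n-r$. The coordinate $\pi(L_\star)$ has mean at least $\sqrt2(a+b)$, and all other coordinates have mean zero.

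Compare the coordinates with the threshold $\sqrt2(a+b/2)$. The correct one falls below it with probability at most $e^{-b^2/4}=\beta/2$. Some other coordinate exceeds it with probability at most $e^{a^2-(a+b/2)^2}\le\beta/2$. Otherwise the output is $\pi(L_\star)$, whose accuracy is at least $a^2/(rm)-\log C_0$. ∎
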